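\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newcommand{\y}{\mathcal{O}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{\large\textbf{Exact optimization over the ordering polytope of the Discrete Ordered Median Problem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the ordering polytope of the Discrete Ordered Median Problem (DOMP), the convex hull of the pairs formed by an allocation and its sorted cost vector. The completely positive program of Puerto (2018) projects exactly onto this polytope, and we ask for which weights an ordered median plus arbitrary allocation prices can be minimized over it. Existing techniques give an answer when the weights are monotone or increase only a bounded number of times. We prove that the problem is strongly polynomial for every unimodal weight vector. We also solve it exactly in time $2^{q\,\mathrm{polylog}}$ when the weights consist of $q$ arbitrary nondecreasing pieces and the costs and weights are polynomially bounded integers. Under the Exponential Time Hypothesis, the power of $q$ in this exponent cannot be lowered. The same times suffice to compute the strongest bound for DOMP that can be obtained by convexifying its sorting constraints.
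\end{abstract}

\section{Introduction}

In the discrete ordered median problem (DOMP) one opens $p$ facilities, sorts the $n$ resulting allocation costs in nondecreasing order, and pays their scalar product with a weight vector $\lambda$. The model was introduced by \citet{Nickel2001}. It contains the $p$-median, $p$-center and trimmed mean problems, see \citet{NP2005}. A large part of its literature is concerned with how to represent the sorting, see for instance \citet{Boland2006}, \citet{Labbe2017}, \citet{Marin2020}, \citet{Ljubic2024} and \citet{NPRT2026}.

\citet{Puerto2018} showed that the bilinear sorting constraints can be convexified exactly in the cone of completely positive matrices, extending the construction of \citet{Burer2009}. That cone is intractable. This is unavoidable for DOMP, because the choice of the facilities is already NP-hard. However, the location variables of that formulation are continuous, and we shall see that they do not restrict the allocations at all. What the conic program describes is the convex hull of the sorting constraints alone, which we call the \emph{ordering polytope}. This raises a question that does not seem to have been considered: once the choice of facilities is removed, for which weights is exact convexification still hard? In algorithmic terms, each client picks one of its finitely many costs and pays an arbitrary price for doing so, and one minimizes the total price plus the ordered median of the chosen costs.

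Three cases follow from known ideas. For nonincreasing $\lambda$ the problem is an assignment problem; this is the structure exploited by \citet{NPRT2026}. For nondecreasing $\lambda$ the objective is submodular in the chosen costs. If $\lambda$ increases at only $d$ positions, one can enumerate $d$ thresholds as in $k$-sum optimization \citep{PA1996,OT2003,PRT2017}, in time exponential in $d$. Rounding the weights or the thresholds shortens the enumeration \citep{AS2019,BSS2018,CS2019}, but it gives only approximate solutions, in time exponential in the inverse of the error. None of these methods gives a subexponential exact algorithm for weights as simple as
$$(1,2,\dots,s,s,\dots,2,1)\qquad\text{or}\qquad(1,2,\dots,s,1,2,\dots,s).$$

Our main results remove the dependence on the number of increases for two large families. The first consists of the vectors that fall, rise and fall again, and it includes all unimodal weights. Here the problem is strongly polynomial. The second consists of the concatenations of $q$ nondecreasing vectors. Here the problem is a submodular minimization under cardinality constraints, a class that contains minimum bisection. Nevertheless we solve it exactly, in quasi-polynomial time when $q$ is polylogarithmic and the costs and weights are polynomially bounded integers. The proof rests on a rigidity property of nearly optimal solutions: the clients that can be exchanged between the $q$ pieces are concentrated, in a suitable metric, around $O(q)$ points.

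The rest of the paper has three sections. Section \ref{s:def} defines the problem, relates it to the completely positive program, and rewrites it in terms of assignments and slopes. Section \ref{s:main} contains the two algorithms, their consequences for DOMP, and the lower bounds. Section \ref{s:remarks} states what remains open.

\section{Definition and formulation of the problem}\label{s:def}

\subsection{The ordering polytope}

There are $n$ clients and $m$ sites. We are given a nonnegative cost matrix $C=(c_{j\ell})$ of size $n\times m$ and weights $\lambda\in\mathbb{R}^n_+$. An \emph{allocation} is a matrix $X\in\{0,1\}^{n\times m}$ with exactly one $1$ in each row. Let $W_1(X)\le\dots\le W_n(X)$ be the costs $\sum_\ell c_{j\ell}X_{j\ell}$, $j=1,\dots,n$, in sorted order. The ordering polytope is
$$\Q(C)=\operatorname{conv}\{(X,W(X)): X\text{ is an allocation}\}.$$
Given prices $A=(a_{j\ell})$ of any sign, the \emph{ordered allocation problem} is
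\begin{equation}\label{oap}\tag{OAP}
\min\Big\{\sum_{j=1}^n\sum_{\ell=1}^m a_{j\ell}X_{j\ell}+\sum_{k=1}^n\lambda_kW_k:\ (X,W)\in\Q(C)\Big\}.
\end{equation}
A constant added to all the weights can be absorbed by the prices, so the assumption $\lambda\ge0$ loses no generality. All data are rational.

In the formulation MIQP1-DOMP of \citet{Puerto2018} one has $m=n$ and $1\le p<n$. Up to slack variables, the location variables $\y$ occur only in
\begin{equation}\label{eq:loc}
\sum_{\ell=1}^n\y_\ell=p,\qquad \sum_{j=1}^nX_{j\ell}\le(n-p+1)\y_\ell,\qquad \y_\ell\ge0,\qquad \ell=1,\dots,n.
\end{equation}
The other constraints say that $X$ is an allocation, that a permutation matrix sorts its costs, and that $W=W(X)$.

\begin{propo}\label{p:proj}
The convex hull of the feasible region of MIQP1-DOMP projects onto $\Q(C)$.
\end{propo}
\begin{proof}
For any allocation $X$, put $\y_\ell=\frac pn\sum_jX_{j\ell}$. These numbers satisfy \eqref{eq:loc}, because $p(n-p+1)-n=(p-1)(n-p)\ge0$.
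\end{proof}

By the convex hull identity in the proof of \citet[Theorem 3.1]{Puerto2018}, the feasible region of the completely positive program has the same projection. In particular, with free self-service and no interaction costs, that program as written has value zero. To recover DOMP one has to keep $\y$ binary, which the construction of \citet{Burer2009} allows.

The ordering polytope also yields the following lower bound for DOMP:
\begin{equation}\label{lb}\tag{LB}
\min\Big\{\lambda^TW:\ (X,W)\in\Q(C),\quad X_{j\ell}\le\y_\ell\le1\ \ \forall j,\ell,\quad \sum_\ell\y_\ell=p\Big\}.
\end{equation}
It dominates every bound that combines these location constraints with a convex relaxation of the sorting constraints. Problem \ref{oap} is its Lagrangian subproblem.

\subsection{A formulation with assignments and slopes}

Split the positions $1,\dots,n$ into $q$ consecutive \emph{blocks}. Each block is declared either \emph{rising}, and then $\lambda$ must be nondecreasing on it, or \emph{falling}, and then $\lambda$ must be nonincreasing on it. A \emph{bin} is a whole rising block or a single position of a falling block. We write $B_b$ for the set of positions of bin $b$.

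Let $V=\{0=v_0<v_1<\dots<v_T\}$ consist of $0$ and the entries of $C$, and put $d_t=v_t-v_{t-1}$. A \emph{cut vector} is a sequence $0=\theta_0\le\theta_1\le\dots\le\theta_q=v_T$ in $V$. There are at most $(nm+1)^{q-1}$ cut vectors. Fix one of them. If bin $b$ lies in the $i$-th block, site $\ell$ is \emph{admissible} for $(j,b)$ when $\theta_{i-1}\le c_{j\ell}\le\theta_i$. By a \emph{pair} we mean a client and a bin that have an admissible site. An \emph{assignment} $\sigma$ is a set of pairs that contains each client once and each bin $b$ exactly $|B_b|$ times. Cut vectors with no assignment are discarded. For a set $D$ of pairs and a vector $h$ indexed by pairs, we write $\langle D,h\rangle=\sum_{(j,b)\in D}h_{jb}$.

A \emph{slope vector} $z$ has an entry $z_{bt}\in\{\lambda_k:k\in B_b\}$ for each bin $b$ and each $t=1,\dots,T$. Slope vectors form a product of chains, with componentwise maximum $\vee$ and minimum $\wedge$. Define
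$$G^z_b(v_i)=\sum_{t\le i}d_tz_{bt},\qquad \Psi(z)=\sum_b\sum_{t=1}^Td_t\sum_{k\in B_b}\max\{\lambda_k-z_{bt},0\}.$$
For any family $G=(G_b)$ of real functions on $V$, let
$$h_{jb}(G)=\min\{a_{j\ell}+G_b(c_{j\ell}):\ \ell\text{ admissible for }(j,b)\}.$$
Finally, set
$$K(\sigma,z)=\Psi(z)+\langle\sigma,h(G^z)\rangle.$$
The next lemma applies the representation of $k$-sums of \citet{OT2003} to the weights instead of the costs.

\begin{lemma}\label{l:K}
The optimal value of \ref{oap} is the minimum of $K(\sigma,z)$ over all cut vectors, assignments and slope vectors. For any $\sigma$ and $z$, the sites attaining $h_{jb}(G^z)$, $(j,b)\in\sigma$, form an allocation of value at most $K(\sigma,z)$.
\end{lemma}
\begin{proof}
Suppose that bin $b$ receives $|B_b|$ costs $x_j\in V$, and that $N_t$ of them are at least $v_t$. Pair these costs, sorted, with the weights of $B_b$. The result is $\sum_td_tg(N_t)$, where $g(N)$ is the sum of the $N$ largest weights of the bin. For every $y$,
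$$g(N)\le yN+\sum_{k\in B_b}\max\{\lambda_k-y,0\},$$
with equality when $y$ is the $N$-th largest weight (the largest, if $N=0$). Moreover, $\sum_td_tz_{bt}N_t=\sum_jG^z_b(x_j)$. Hence the total over all bins of these sorted pairings equals
\begin{equation}\label{eq:om}
\min_z\Big\{\Psi(z)+\sum_{(j,b)\in\sigma}G^z_b(x_j)\Big\}.
\end{equation}

Given $\sigma$ and $z$, take the allocation in the statement. By admissibility, costs in different blocks are ordered as the blocks are. Within a falling block, the sorted pairing of costs and weights is the cheapest one, by the rearrangement inequality. Together with \eqref{eq:om}, this bounds the value of the allocation by $K(\sigma,z)$.

Conversely, sort the clients of a given allocation. For $0<i<q$ let $\theta_i$ be the last cost in block $i$, assign each client to the bin of its position, and take $z$ optimal in \eqref{eq:om}. Then $K(\sigma,z)$ is at most the value of the allocation.
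\end{proof}

\begin{lemma}\label{l:uncross}
Let $z,z'$ be slope vectors, $b$ a bin, and $x\le x'$ elements of $V$. Then
\begin{equation}\label{eq:uncross}
G_b^{z\vee z'}(x)+G_b^{z\wedge z'}(x')\le G_b^z(x)+G_b^{z'}(x').
\end{equation}
Each function $z\mapsto h_{jb}(G^z)$ is submodular, and $\Psi$ is modular.
\end{lemma}
\begin{proof}
The indices $t$ with $v_t\le x$ contribute equally to the two sides of \eqref{eq:uncross}. Those with $x<v_t\le x'$ contribute $d_t\min\{z_{bt},z'_{bt}\}$ to the left and $d_tz'_{bt}$ to the right. Submodularity follows by applying \eqref{eq:uncross} to the costs of the sites attaining $h_{jb}(G^z)$ and $h_{jb}(G^{z'})$, after exchanging $z$ and $z'$ if necessary. The function $\Psi$ is a sum of functions of one coordinate.
\end{proof}

We use two standard results. First, a submodular function on a product of finite chains, given by a value oracle, can be minimized in time strongly polynomial in the total length of the chains \citep{GLS1988,Schrijver2000}. Second, optimization and separation over rational polyhedra are polynomially equivalent, and a linear program with exponentially many columns can be solved in polynomial time if its dual constraints can be separated in polynomial time \citep[Chapter 6]{GLS1988}.

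\section{Exact algorithms for the ordered allocation problem}\label{s:main}

\subsection{Unimodal weights}

For fixed $z$, minimizing $K$ is a transportation problem. For fixed $\sigma$, it is a submodular minimization. A pointwise minimum of submodular functions is seldom submodular, but this one is when only one block rises. The argument is of the kind used by \citet{GP1981} for arcs in series in a flow network.

\begin{thm}\label{th:uni}
If at most one block is rising, then $f(z)=\min_\sigma K(\sigma,z)$ is submodular for every cut vector. Consequently, \ref{oap} is solvable in strongly polynomial time whenever
$$\lambda_1\ge\dots\ge\lambda_i\le\dots\le\lambda_k\ge\dots\ge\lambda_n$$
for some $1\le i\le k\le n$, and in particular for every unimodal $\lambda$.
\end{thm}
\begin{proof}
If no block is rising there is only one slope vector. Otherwise, let $b$ be the rising bin. For any other bin $b'$, the numbers $h_{jb'}(G^z)$ do not depend on $z$.

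Let $\sigma$ and $\sigma'$ attain $f(z)$ and $f(z')$. Direct the pairs of $\sigma\setminus\sigma'$ from bins to clients, and those of $\sigma'\setminus\sigma$ from clients to bins. Every vertex has equal indegree and outdegree, so the symmetric difference $\sigma\sd\sigma'$ splits into simple directed cycles. Each cycle has a $\sigma$-half and a $\sigma'$-half. We build $\sigma^+$ and $\sigma^-$ by giving $\sigma\cap\sigma'$ to both, and one half of each cycle to each. However the halves are distributed, $\sigma^+$ and $\sigma^-$ are assignments.

The halves of a cycle that avoids $b$ are distributed arbitrarily. A cycle through $b$ contains exactly one pair $(j,b)\in\sigma$ and one pair $(j',b)\in\sigma'$. Let $x$ and $x'$ be the costs of sites attaining $h_{jb}(G^z)$ and $h_{j'b}(G^{z'})$. We give the $\sigma$-half to $\sigma^+$ if $x\le x'$, and to $\sigma^-$ otherwise. Now apply \eqref{eq:uncross} to each such cycle, with $z$ and $z'$ exchanged in the second case, and apply the submodularity of $h_{jb}$ to the pairs in $\sigma\cap\sigma'$. Since $\Psi$ is modular, we obtain
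$$f(z\vee z')+f(z\wedge z')\le K(\sigma^+,z\vee z')+K(\sigma^-,z\wedge z')\le f(z)+f(z').$$

The weights in the statement split into at most three blocks, of which at most one is rising. For each of the $O(n^2m^2)$ cut vectors we minimize $f$, evaluating it by solving an assignment problem. Lemma \ref{l:K} then gives an optimal allocation.
\end{proof}

\subsection{Several rising blocks}

A cycle through two rising bins may require opposite distributions of its halves, so the preceding proof does not extend. In this subsection all $q\ge2$ blocks are rising, so that bins and blocks coincide. The costs and weights are integers in $[0,U]$, with $U\ge1$, and the prices are arbitrary. We put
$$L=\log_2(2nmU),\qquad r=\lceil\log_2q\rceil.$$
Fix a cut vector and a minimizer $(\sigma^*,z^*)$ of $K$. Write $\OPT=K(\sigma^*,z^*)$, $G^*=G^{z^*}$ and $h^*=h(G^*)$. The functions $G^*_b$ take integer values in $[0,U^2]$.

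If $G^*$ were known, a transportation problem would give an optimal assignment. There are exponentially many candidates for $G^*$, so the algorithm learns it gradually, and only where it matters. A \emph{state} $(\tau,F,E)$ consists of an assignment $\tau$ and two families of functions on $V$: an estimate $F=(F_b)$ and an error bound $E=(E_b)\ge0$. From a state we compute
$$\tilde h=h(F),\qquad e=h(F)-h(F-3E)\ge0.$$
The state is \emph{$\Gamma$-accurate} if
\begin{equation}\label{eq:acc}
|F-G^*|\le E\quad\text{pointwise},\qquad\text{and}\qquad\langle\tau\sd\sigma^*,e\rangle\le\Gamma.
\end{equation}
Thus the errors may be large on all the pairs on which $\tau$ and $\sigma^*$ agree. We shall halve $\Gamma$ by solving a transportation problem, solving a linear program, and guessing a few bits.

When a pair $(j,b)$ is fixed and $\ell$ is admissible for it, we abbreviate
$$\rho_\ell=a_{j\ell}+G^*_b(c_{j\ell})-h^*_{jb}\ge0,\qquad E_\ell=E_b(c_{j\ell}).$$
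At least one admissible site has $\rho_\ell=0$.

\begin{lemma}\label{l:err}
Assume that $|F-G^*|\le E$. For every pair $(j,b)$:
\begin{enumerate}
\item[(i)] $|\tilde h_{jb}-h^*_{jb}|\le e_{jb}$;
\item[(ii)] $2E_\ell\le\rho_\ell+2e_{jb}$ for every admissible $\ell$;
\item[(iii)] if $4E_\ell\le\rho_\ell+\beta$ for every admissible $\ell$, then $e_{jb}\le5\beta/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
We omit the index $jb$. Since $G^*\ge F-3E$, we have $h^*\ge\tilde h-e$. If $\ell$ attains $\tilde h$, then $\tilde h-e\le\tilde h-3E_\ell$, and so $h^*\le\tilde h+E_\ell\le\tilde h+e$. This proves (i). For any admissible $\ell$,
$$h^*+\rho_\ell\ge\big(a_{j\ell}+F_b(c_{j\ell})-3E_\ell\big)+2E_\ell\ge\tilde h-e+2E_\ell,$$
and (ii) follows from (i). In (iii), a site with $\rho_\ell=0$ gives $\tilde h\le h^*+\beta/4$, whereas $h(F-3E)\ge\min_\ell(h^*+\rho_\ell-4E_\ell)\ge h^*-\beta$.
\end{proof}

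In the next four lemmas, $(\tau,F,E)$ is a $\Gamma$-accurate state. The first step of a round computes an assignment $\tau'$ that solves
\begin{equation}\label{tp}\tag{TP}
\min_\sigma\ \langle\sigma,\tilde h\rangle+2\langle\sigma\sd\tau,e\rangle.
\end{equation}
The objective is affine in the incidence vector of $\sigma$, so this is a transportation problem. From now on, $D=\tau'\sd\sigma^*$.

\begin{lemma}\label{l:tp}
$K(\tau',z^*)\le\OPT+3\Gamma$ and $\langle D,e\rangle\le4\Gamma$.
\end{lemma}
\begin{proof}
By Lemma \ref{l:err}(i), the optimality of $\tau'$, and \eqref{eq:acc},
\begin{align*}
\langle\tau',h^*\rangle-\langle\tau,h^*\rangle+\langle\tau'\sd\tau,e\rangle
&\le\langle\tau',\tilde h\rangle-\langle\tau,\tilde h\rangle+2\langle\tau'\sd\tau,e\rangle\\
&\le\langle\sigma^*,\tilde h\rangle-\langle\tau,\tilde h\rangle+2\langle\sigma^*\sd\tau,e\rangle\\
&\le\langle\sigma^*,h^*\rangle-\langle\tau,h^*\rangle+3\Gamma.
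\end{align*}
So the two nonnegative numbers $K(\tau',z^*)-\OPT$ and $\langle\tau'\sd\tau,e\rangle$ add up to at most $3\Gamma$. It remains to note that $D\subseteq(\tau'\sd\tau)\cup(\tau\sd\sigma^*)$.
\end{proof}

The second step looks for slopes that are good for the unknown assignment $\sigma^*$. Minimizing $K(\tau',\cdot)$ would not do, since it could make large gains on pairs that are not in $\sigma^*$. We therefore cap the gain on each pair. To keep the problem tractable we optimize over probability distributions $\nu$ on slope vectors. Writing $\Ex$ for the expectation over $z\sim\nu$, we solve the following linear program in $\nu$ and $u$:
\begin{align}
\min\quad&\Ex\,\Psi(z)+\langle\tau',u\rangle\label{lp}\tag{LP}\\
\text{s.t.}\quad&u_{jb}\ge\Ex\,h_{jb}(G^z),\qquad u_{jb}\ge\tilde h_{jb}-e_{jb}&&\text{for all pairs }(j,b),\nonumber\\
&|\Ex\,G^z_b(v)-F_b(v)|\le E_b(v)&&\text{for all bins $b$ and }v\in V.\nonumber
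\end{align}
It has polynomially many rows. To separate the dual constraints one minimizes $\Psi(z)+\sum y_{jb}h_{jb}(G^z)$ plus a linear function of $z$, where $y\ge0$. By Lemma \ref{l:uncross} this function is submodular, so \ref{lp} is solvable in polynomial time. We take an optimal solution in which each $u_{jb}$ equals the larger of its two lower bounds, and we put $\bar G=\Ex\,G^z$. Observe that
\begin{equation}\label{eq:band}
|\bar G-G^*|\le2E.
\end{equation}

The following objects are used only in the analysis. Let $z^+=z\vee z^*$ and $z^-=z\wedge z^*$, and define
\begin{align*}
\Delta^+&=\Ex\,G^{z^+}-G^*,&\alpha^+&=\Ex\,h(G^{z^+})-h^*,\\
\Delta^-&=G^*-\Ex\,G^{z^-},&\alpha^-&=h^*-\Ex\,h(G^{z^-}).
\end{align*}
Each $\Delta^\pm_b$ is a \emph{nondecreasing} function from $V$ to $[0,U^2]$. Since $z^++z^-=z+z^*$,
\begin{equation}\label{eq:jordan}
G^*=\bar G-\Delta^++\Delta^-.
\end{equation}
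For a sign vector $s\in\{-1,1\}^q$, let $z^s$ agree with $z^+$ on the bins with $s_b=1$ and with $z^-$ on the other bins.

\begin{lemma}\label{l:lp}
Problem \ref{lp} is feasible. Moreover:
\begin{enumerate}
\item[(i)] $\Ex\,K(\sigma,z^s)\le\OPT+8\Gamma$ for $\sigma\in\{\tau',\sigma^*\}$ and every sign vector $s$;
\item[(ii)] $\langle D,|\alpha^+-\alpha^-|\rangle\le24\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $J(\sigma)=\Ex\,\Psi(z)+\langle\sigma,u\rangle$. The point mass at $z^*$, with $u=h^*$, is feasible. Hence $J(\tau')\le K(\tau',z^*)$.

We claim that $|u-h^*|\le2e$. Lemma \ref{l:err}(i) gives $h^*-2e\le\tilde h-e\le h^*$. Using a site with $\rho_\ell=0$, together with \eqref{eq:band} and Lemma \ref{l:err}(ii), we also get
$$\Ex\,h_{jb}(G^z)\le a_{j\ell}+\bar G_b(c_{j\ell})\le h^*_{jb}+2E_\ell\le h^*_{jb}+2e_{jb}.$$
This proves the claim. It follows that
$$J(\sigma^*)-K(\sigma^*,z^*)\le J(\tau')-K(\tau',z^*)+2\langle D,e\rangle\le8\Gamma.$$
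Combining this with Lemma \ref{l:tp}, we have $J(\sigma)+K(\sigma,z^*)\le2\,\OPT+8\Gamma$ for both $\sigma=\tau'$ and $\sigma=\sigma^*$.

Next, let
$$w=u+h^*-\Ex\,h(G^{z^+})-\Ex\,h(G^{z^-})=(u-h^*)-(\alpha^+-\alpha^-).$$
Submodularity and $u\ge\Ex\,h(G^z)$ imply $w\ge0$. In each coordinate, $z^s$ and $z^{-s}$ take the same two values as $z$ and $z^*$, and $h_{jb}$ depends only on the slopes of bin $b$. Therefore, for $\sigma\in\{\tau',\sigma^*\}$,
$$\Ex\,K(\sigma,z^s)+\Ex\,K(\sigma,z^{-s})+\langle\sigma,w\rangle=J(\sigma)+K(\sigma,z^*)\le2\,\OPT+8\Gamma.$$
Each of the first two terms is at least $\OPT$. This gives (i), and also $\langle\sigma,w\rangle\le8\Gamma$. Thus $\langle D,w\rangle\le16\Gamma$, and (ii) follows from $|\alpha^+-\alpha^-|\le w+2e$.
\end{proof}

We come to the rigidity property. By Lemma \ref{l:lp}(i), the same two assignments remain nearly optimal when the slopes are pushed up or down, independently in each bin. This is possible only if the clients on which they differ are pushed by nearly the same few amounts. The selection of those amounts uses the greedy spanner construction of \citet{ADDJS1993}.

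\begin{lemma}\label{l:centres}
There are sets $M_1,\dots,M_q\subset\mathbb{R}$ with $\sum_b|M_b|\le4q$, and numbers $\kappa_{jb}\ge0$ with $\langle D,\kappa\rangle\le96r\Gamma$, such that
$$\dist\big(\Delta^\pm_b(c_{j\ell}),M_b\big)\le2\rho_\ell+\kappa_{jb}$$
for both signs, every $(j,b)\in D$, and every site $\ell$ admissible for $(j,b)$.
\end{lemma}
\begin{proof}
\emph{Reduced costs.} For a sign vector $s$, consider the transportation problem with costs $h^s=\Ex\,h(G^{z^s})$. Here $h^s_{jb}$ equals $h^*_{jb}+\alpha^+_{jb}$ if $s_b=1$, and $h^*_{jb}-\alpha^-_{jb}$ if $s_b=-1$. An optimal dual solution $(\xi^s,\pi^s)$ gives reduced costs
$$\gamma^s_{jb}=h^s_{jb}-\xi^s_j-\pi^s_b\ge0,\qquad\text{with}\qquad\langle\sigma,\gamma^s\rangle=\Ex\,K(\sigma,z^s)-\min_{\sigma'}\Ex\,K(\sigma',z^s)$$
for every assignment $\sigma$. The minimum is at least $\OPT$, so Lemma \ref{l:lp}(i) yields $\langle D,\gamma^s\rangle\le16\Gamma$. Let $\gamma$ be the average of $\gamma^s$ over all $2^q$ sign vectors.

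\emph{Cycles.} Form a multigraph on the $q$ bins. It has one edge for each client $j$ that $\tau'$ and $\sigma^*$ assign to different bins $b$ and $b'$. This edge joins $b$ and $b'$ and has weight $\omega_j=\gamma_{jb}+\gamma_{jb'}$. There are no loops, and the total weight is at most $16\Gamma$. Put $\alpha=(\alpha^++\alpha^-)/2$. We claim that if the edges $j$ and $j'$ of a simple cycle $Z$ meet at bin $b$, then
\begin{equation}\label{eq:cycle}
|\alpha_{jb}-\alpha_{j'b}|\le\sum_{i\in Z}\omega_i.
\end{equation}
Two parallel edges count as a cycle.

Orient $Z$, and let edge $i$ go from $b(i)$ to $b'(i)$. The dual variables cancel around the cycle, so for every $s$,
$$\sum_{i\in Z}\big(h^s_{i\,b(i)}-h^s_{i\,b'(i)}\big)=\sum_{i\in Z}\big(\gamma^s_{i\,b(i)}-\gamma^s_{i\,b'(i)}\big).$$
Multiply by $s_b$ and average over $s$. On the left, the terms of the bins other than $b$ do not depend on $s_b$, so they vanish. The two terms of bin $b$ give $\pm(\alpha_{jb}-\alpha_{j'b})$. On the right, the absolute value is at most $\sum_{i\in Z}\omega_i$, since $\gamma^s\ge0$. This proves \eqref{eq:cycle}.

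\emph{Choice of the sets.} Scan the edges by nondecreasing weight. Keep an edge unless it closes a cycle of at most $2r$ edges with those already kept. Fewer than $2q$ edges are kept. Otherwise, repeatedly deleting vertices of degree at most two would leave a nonempty subgraph of minimum degree at least three. That subgraph has no cycle of length at most $2r$, so the paths of length $r$ from one of its vertices would have at least $3\cdot2^{r-1}>q$ distinct endpoints.

Let $M_b$ consist of the numbers $\alpha_{jb}$ for the kept edges $j$ incident with $b$. Then $\sum_b|M_b|\le4q$. A discarded edge $j$ lies on a cycle of at most $2r$ edges, all the others being kept and of weight at most $\omega_j$. By \eqref{eq:cycle}, $\dist(\alpha_{jb},M_b)\le2r\omega_j$ at each of its two ends $b$. Consequently,
\begin{equation}\label{eq:median}
\sum_{(j,b)\in D}\dist(\alpha_{jb},M_b)\le64r\Gamma.
\end{equation}

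\emph{From clients to sites.} Fix $(j,b)\in D$ and an admissible site $\ell$, and write $\delta^\pm=\Delta^\pm_b(c_{j\ell})$. Using site $\ell$ in the minima that define $h_{jb}(G^{z^+})$ and $h_{jb}(G^{z^-})$, we get
$$\alpha^+_{jb}\le\rho_\ell+\delta^+,\qquad\alpha^-_{jb}\ge\delta^--\rho_\ell.$$
By \eqref{eq:band}, \eqref{eq:jordan} and Lemma \ref{l:err}(ii), also $|\delta^+-\delta^-|\le\rho_\ell+2e_{jb}$. Hence
$$\alpha^+_{jb}-2\rho_\ell-2e_{jb}\le\delta^\pm\le\alpha^-_{jb}+2\rho_\ell+2e_{jb}.$$
The required inequality therefore holds with
$$\kappa_{jb}=2e_{jb}+|\alpha^+_{jb}-\alpha^-_{jb}|+\dist(\alpha_{jb},M_b).$$
By Lemma \ref{l:tp}, Lemma \ref{l:lp}(ii) and \eqref{eq:median}, $\langle D,\kappa\rangle\le(8+24+64r)\Gamma\le96r\Gamma$.
\end{proof}

The third step guesses the monotone functions $\Delta^\pm_b$ on a grid that is fine near $M_b$ and coarse away from it. Guessing a monotone profile on a geometric grid is familiar from approximation algorithms for ordered objectives \citep{AS2019,CS2019}. Here it is applied to the error of the current estimate, which is what allows the procedure to be repeated. Let $\eta$ be the largest power of two not exceeding $1/(240n)$.

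\begin{lemma}\label{l:half}
If $\Gamma\ge1/2$, one can compute from $(\tau,F,E)$ a list of $2^{O(qrL^2)}$ states, one of which is $\Gamma/2$-accurate. The time per state is polynomial, and all the function values in the list are multiples of $\eta$ of absolute value $O(U^2)$.
\end{lemma}
\begin{proof}
Let $\varepsilon=1/(4000r)$, and let $R$ be the least power of two greater than $U^2$. For each bin $b$, start with $[0,R)$ and bisect a half-open interval $I$ as long as
$$|I|>\max\{\eta,\ \varepsilon\dist(I,M_b)\},$$
where the distance to the empty set is infinite. There are $O(L)$ possible lengths, and at most $|M_b|(2/\varepsilon+3)$ intervals of each length are bisected. The $q$ resulting partitions thus have $O(qrL)$ intervals in total.

Let $I^\pm_b(v)$ be the interval of the partition of bin $b$ that contains $\Delta^\pm_b(v)$. Let $\hat G$ be $\bar G$ rounded down to multiples of $\eta$, and define
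$$F'_b(v)=\hat G_b(v)-\min I^+_b(v)+\min I^-_b(v),\qquad E'_b(v)=|I^+_b(v)|+|I^-_b(v)|+\eta.$$
By \eqref{eq:jordan}, $|F'-G^*|\le E'$. If $(j,b)\in D$ and $\ell$ is admissible, Lemma \ref{l:centres} gives
$$4E'_b(c_{j\ell})\le8\varepsilon(2\rho_\ell+\kappa_{jb})+12\eta\le\rho_\ell+8\varepsilon\kappa_{jb}+12\eta.$$
Let $e'$ be the error vector of the state $(\tau',F',E')$. Lemma \ref{l:err}(iii) shows that $e'_{jb}\le10\varepsilon\kappa_{jb}+15\eta$ on $D$. Since $|D|\le2n$,
$$\langle D,e'\rangle\le960\,\varepsilon r\Gamma+30n\eta\le\Gamma/4+1/8\le\Gamma/2.$$
So $(\tau',F',E')$ is $\Gamma/2$-accurate.

The algorithm obtains $\tau'$ and $\bar G$ from \ref{tp} and \ref{lp}. It lacks only the maps $I^\pm_b$. Because $\Delta^\pm_b$ is nondecreasing, these maps are step functions on $V$ with $O(qrL)$ steps in total. A step is specified by a bin, a sign, its first point in $V$, and a dyadic subinterval of $[0,R)$ of length at least $\eta$. This takes $O(L)$ bits. We list the states arising from all such descriptions.
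\end{proof}

\begin{thm}\label{th:main}
Let $\lambda$ be a concatenation of $q\ge2$ nondecreasing vectors, and let the entries of $C$ and $\lambda$ be integers in $[0,U]$. For arbitrary rational prices $A$, \ref{oap} can be solved exactly and deterministically in time
$$2^{O(q\log q\,\log^3(2nmU))}\cdot\operatorname{size}(A)^{O(1)},$$
where $\operatorname{size}(A)$ is the encoding length of $A$.
\end{thm}
\begin{proof}
We process every cut vector. Take any assignment $\tau$, and set $F=0$ and $E=U^2$. Then $e_{jb}=3U^2$ for every pair, so this state is $\Gamma_0$-accurate for the least power of two $\Gamma_0\ge6nU^2$. Apply the procedure of Lemma \ref{l:half} recursively to every listed state, down to depth $\log_2(4\Gamma_0)=O(L)$. A branch is abandoned if its program \ref{lp} is infeasible. The tree has $2^{O(qrL^3)}$ nodes. The rounding in Lemma \ref{l:half} keeps the encoding lengths bounded, so the work at each node is polynomial. At least one leaf is $1/4$-accurate.

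We show how to finish at such a leaf $(\tau,F,E)$. Call a pair \emph{known} if $e_{jb}\le1/4$. By \eqref{eq:acc}, every pair of $\tau\sd\sigma^*$ is known. For a known pair, Lemma \ref{l:err}(ii) shows that $h^*_{jb}$ is attained at a site with $E_\ell\le1/4$. At every site with $E_\ell\le1/4$, the integer $G^*_b(c_{j\ell})$ is the integer nearest to $F_b(c_{j\ell})$. Hence $h^*_{jb}$ can be computed exactly for all known pairs.

Now minimize $\langle\sigma\setminus\tau,h^*\rangle-\langle\tau\setminus\sigma,h^*\rangle$ over the assignments $\sigma$ that differ from $\tau$ only in known pairs. This is a transportation problem for which $\sigma^*$ is feasible. Its solution $\sigma$ therefore satisfies $K(\sigma,z^*)=\OPT$. Minimizing the submodular function $K(\sigma,\cdot)$ gives $z$ with $K(\sigma,z)=\OPT$, and Lemma \ref{l:K} gives an allocation of value at most $\OPT$.

We attempt this computation at every leaf, skip the leaves where it is undefined, and return the best allocation found over all cut vectors. It is optimal by Lemma \ref{l:K}. The $(nm+1)^{q-1}$ cut vectors are absorbed in the stated time.
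\end{proof}

\subsection{Consequences and limits}

The running time in Theorem \ref{th:main} is polynomial in the size of the prices, which allows its use within the ellipsoid method. It depends on $U$ only through a power of $\log U$ in the exponent, which allows unrestricted data to be rounded finely.

\begin{coro}\label{c:lb}
\begin{enumerate}
\item[(i)] The bound \ref{lb} can be computed exactly in polynomial time for the weights of Theorem \ref{th:uni}, and in time $2^{O(q\log q\,\log^3(2nmU))}$ under the assumptions of Theorem \ref{th:main}.
\item[(ii)] Let $\lambda$ be a concatenation of $q\ge2$ nondecreasing vectors, let $C$ and $\lambda$ have rational entries in $[0,1]$, and let $0<\delta<1$. Then \ref{oap} can be solved with additive error $\delta$ in time $2^{O(q\log q\,\log^3(2nm/\delta))}$ times a polynomial in the input size.
\end{enumerate}
\end{coro}
\begin{proof}
(i) Consider the polyhedron $\{(X,t):t\ge\lambda^TW\text{ for some }(X,W)\in\Q(C)\}$. Minimizing a linear function over it is an instance of \ref{oap} when the coefficient of $t$ is positive, and it is trivial or unbounded otherwise. We can therefore separate over this polyhedron with polynomially many calls to the algorithms above. The same is then true of optimizing over its intersection with the location constraints.

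(ii) Round $C$ and $\lambda$ down to multiples of $1/U$, where $U=\lceil2n/\delta\rceil$. The value of each allocation decreases by an amount between $0$ and $2n/U\le\delta$. Multiply $C$ and $\lambda$ by $U$ and the prices by $U^2$, and apply Theorem \ref{th:main}.
\end{proof}

The last result shows that some restriction on the shape of $\lambda$ is needed. The Exponential Time Hypothesis (ETH) asserts that, for some $c>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{cN})$.

\begin{propo}\label{p:hard}
For $n=3q$ and $\lambda=(0,1,2,0,1,2,\dots,0,1,2)$, \ref{oap} is strongly NP-hard. Under ETH it cannot be solved in time $2^{o(q)}$, even when $m$ and all the data are integers bounded by a polynomial in $n$. In particular, under ETH the exponent in Theorem \ref{th:main} cannot be replaced by $q^{1-\delta}\log^{O(1)}(2nmU)$ for any $\delta>0$.
\end{propo}
\begin{proof}
Let $S_1,\dots,S_m$ be distinct three-element subsets of $\{1,\dots,n\}$. Put $c_{j\ell}=\ell$. Put $a_{j\ell}=-\ell$ if $j\in S_\ell$, and $a_{j\ell}=1-\ell$ otherwise. The value of an allocation is the number of clients allocated to a set that does not contain them, plus $\sum_{i=1}^q(W_{3i}-W_{3i-2})$. It is zero exactly when each used site $\ell$ receives precisely the three elements of $S_\ell$. Hence the optimal value is zero if and only if the sets contain an exact cover.

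There is a reduction from 3-SAT to three-dimensional matching, and thus to this exact cover problem, in which $n$ is linear in the number of variables and clauses \citep[Section 8.3]{DPV2008}. By the sparsification lemma of \citet{IPZ2001}, ETH then excludes time $2^{o(n)}$.
\end{proof}

\section{Concluding remarks}\label{s:remarks}

The convexification that \citet{Puerto2018} obtains with the completely positive cone is hard to optimize over even though it involves no choice of facilities. That hardness is not caused by the number of different weights. It disappears for all unimodal weights, and it is at most quasi-polynomial for polynomially bounded integer costs and weights with polylogarithmically many nondecreasing pieces. For such data the problem is not NP-hard unless all of NP can be solved in quasi-polynomial time. These statements concern the ordering polytope and the bound \ref{lb}; DOMP itself remains NP-hard, and we make no claim about practical running times.

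Two questions are not settled here. We do not know whether \ref{oap} is polynomial for two rising blocks. Nor do our results cover weights with two long, strictly rising blocks together with a long, strictly falling one. Theorem \ref{th:uni} allows only one rising block, while Theorem \ref{th:main} counts each position of a strictly falling block separately. An extension of Lemma \ref{l:centres} to this case would bound the running time in terms of the number of monotone pieces of $\lambda$.

\begin{thebibliography}{99}

\bibitem[Alth\"ofer et~al.(1993)]{ADDJS1993}
I.~Alth\"ofer, G.~Das, D.~Dobkin, D.~Joseph, and J.~Soares.
On sparse spanners of weighted graphs.
\emph{Discrete \& Computational Geometry}, 9:81--100, 1993.

\bibitem[Aouad and Segev(2019)]{AS2019}
A.~Aouad and D.~Segev.
The ordered $k$-median problem: surrogate models and approximation algorithms.
\emph{Mathematical Programming}, 177:55--83, 2019.

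\bibitem[Boland et~al.(2006)]{Boland2006}
N.~Boland, P.~Dom\'{\i}nguez-Mar\'{\i}n, S.~Nickel, and J.~Puerto.
Exact procedures for solving the discrete ordered median problem.
\emph{Computers \& Operations Research}, 33:3270--3300, 2006.

\bibitem[Burer(2009)]{Burer2009}
S.~Burer.
On the copositive representation of binary and continuous nonconvex quadratic programs.
\emph{Mathematical Programming}, 120:479--495, 2009.

\bibitem[Byrka et~al.(2018)]{BSS2018}
J.~Byrka, K.~Sornat, and J.~Spoerhase.
Constant-factor approximation for ordered $k$-median.
In \emph{Proceedings of STOC}, 2018. arXiv:1711.01972.

\bibitem[Chakrabarty and Swamy(2019)]{CS2019}
D.~Chakrabarty and C.~Swamy.
Approximation algorithms for minimum norm and ordered optimization problems.
In \emph{Proceedings of STOC}, 2019. arXiv:1811.05022.

\bibitem[Dasgupta et~al.(2008)]{DPV2008}
S.~Dasgupta, C.~Papadimitriou, and U.~Vazirani.
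\emph{Algorithms}. McGraw-Hill, 2008.

\bibitem[Gale and Politof(1981)]{GP1981}
D.~Gale and T.~Politof.
Substitutes and complements in network flow problems.
\emph{Discrete Applied Mathematics}, 3:175--186, 1981.

\bibitem[Gr\"otschel et~al.(1988)]{GLS1988}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[Impagliazzo et~al.(2001)]{IPZ2001}
R.~Impagliazzo, R.~Paturi, and F.~Zane.
Which problems have strongly exponential complexity?
\emph{Journal of Computer and System Sciences}, 63:512--530, 2001.

\bibitem[Labb\'e et~al.(2017)]{Labbe2017}
M.~Labb\'e, D.~Ponce, and J.~Puerto.
A comparative study of formulations and solution methods for the discrete ordered $p$-median problem.
\emph{Computers \& Operations Research}, 78:230--242, 2017.

\bibitem[Ljubi\'c et~al.(2024)]{Ljubic2024}
I.~Ljubi\'c, M.~A. Pozo, J.~Puerto, and A.~Torrej\'on.
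Benders decomposition for the discrete ordered median problem.
\emph{European Journal of Operational Research}, 317, 2024.

\bibitem[Mar\'{\i}n et~al.(2020)]{Marin2020}
A.~Mar\'{\i}n, D.~Ponce, and J.~Puerto.
A fresh view on the discrete ordered median problem based on partial monotonicity.
\emph{European Journal of Operational Research}, 286, 2020.

\bibitem[Nickel(2001)]{Nickel2001}
S.~Nickel.
Discrete ordered Weber problems.
In \emph{Operations Research Proceedings 2000}, pages 71--76. Springer, 2001.

\bibitem[Nickel and Puerto(2005)]{NP2005}
S.~Nickel and J.~Puerto.
\emph{Location Theory: A Unified Approach}. Springer, 2005.

\bibitem[Nickel et~al.(2026)]{NPRT2026}
S.~Nickel, J.~Puerto, S.~Ramoser, and A.~Torrej\'on.
Revisiting transportation problems under Monge costs with applications to the discrete ordered median problem.
arXiv:2602.15151, 2026.

\bibitem[Ogryczak and Tamir(2003)]{OT2003}
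W.~Ogryczak and A.~Tamir.
Minimizing the sum of the $k$ largest functions in linear time.
\emph{Information Processing Letters}, 85:117--122, 2003.

\bibitem[Puerto(2018)]{Puerto2018}
J.~Puerto.
An exact copositive programming formulation for the Discrete Ordered Median Problem: Extended version.
arXiv:1808.10625, 2018.

\bibitem[Puerto et~al.(2017)]{PRT2017}
J.~Puerto, A.~M. Rodr\'{\i}guez-Ch\'{\i}a, and A.~Tamir.
Revisiting $k$-sum optimization.
\emph{Mathematical Programming}, 165:579--604, 2017.

\bibitem[Punnen and Aneja(1996)]{PA1996}
A.~P. Punnen and Y.~P. Aneja.
On $k$-sum optimization.
\emph{Operations Research Letters}, 18:233--236, 1996.

\bibitem[Schrijver(2000)]{Schrijver2000}
A.~Schrijver.
A combinatorial algorithm minimizing submodular functions in strongly polynomial time.
\emph{Journal of Combinatorial Theory, Series B}, 80:346--355, 2000.

\end{thebibliography}
\end{document}
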